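\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Exact Sample--Accuracy Trade-off of\\ Profile Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao and Orlitsky showed that for every additive Lipschitz property, the profile maximum likelihood (PML) plug-in estimator comes within a factor $2+o(1)$ of the best estimator's error $\ve$ if it receives four times as many observations and $\ve\ge n^{-c}$, for some constant $c<1/10$. We determine the best exponent for every sample-size ratio $C>1$. It is
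\[
c(C)=\frac{C-1}{3C-2}.
\]

\noindent\textbf{Achievability} With $C$ times the optimal sample size, PML has error $(2+o(1))\ve$ for all $\ve\ge n^{-c(C)+o(1)}$. For $C=4$ the exponent is $3/10$.

\noindent\textbf{Generality} The guarantee extends to non-additive Lipschitz properties and to approximate PML, and it holds for all properties on a single high-probability event.

\noindent\textbf{Optimality} No plug-in estimator attains a larger exponent, or an error factor below $2$, even for additive properties.
\end{abstract}

\section{Introduction}

\subsection{Distributions and Lipschitz properties}
Let $\Delta_\cX$ be the set of distributions on an alphabet $\cX$ of size $k$. A \emph{symmetric property} is a function $f:\Delta_\cX\to\RR$ that is unaffected by relabeling the symbols. Two distances are natural for such functions. The \emph{sorted $\ell_1$ distance} $\ell_1^<(p,q)$ is the minimum of $\norm{p-q}_1$ over all relabelings of $q$. The \emph{relative earth-mover distance}~\cite{VV11} is
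\[
R(p,q):=\inf \EE\left|\log\frac{p(X)}{q(Y)}\right|,
\]
where the infimum is over couplings of $X\sim p$ and $Y\sim q$. We consider three classes of symmetric properties.
\begin{itemize}
\item \textbf{Additive Lipschitz properties} $\cF_{\rm add}$: those of the form $f(p)=\sum_x p(x)g(p(x))$ with $|g(y)-g(z)|\le|\log(y/z)|$. This is the class of~\cite{HO19}, in the form used in their proof. It contains Shannon entropy and normalized support coverage.
\item \textbf{$\ell_1$-Lipschitz properties} $\cF_1$: those with $|f(p)-f(q)|\le\ell_1^<(p,q)$. Non-additive examples are the total mass of the $s$ likeliest symbols, and the $\ell_1$ distance to any label-invariant family of distributions.
\item \textbf{$R$-Lipschitz properties} $\cF_R$: those with $|f(p)-f(q)|\le R(p,q)$, additive or not.
\end{itemize}

\subsection{Problem of interest}
The \emph{sample complexity} $n_f(\ve)$ is the least sample size at which some estimator, for every $p\in\Delta_\cX$, is within $\ve$ of $f(p)$ with probability at least $2/3$. That estimator may be tailored to $f$. A \emph{plug-in} estimator instead computes one distribution $\hat p(X^n)\in\Delta_\cX$ from an i.i.d.\ sample $X^n\sim p$, without knowing $f$, and reports $f(\hat p)$. Suppose that it is allowed $n\ge C\cdot n_f(\ve)$ observations. We ask how small $\ve$ can be if its error is to be $\cO(\ve)$ for every Lipschitz $f$.

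\subsection{Profile maximum likelihood}
The \emph{profile} $\varphi$ of a sample lists, for each $j$, the number $\varphi_j$ of symbols that occur exactly $j$ times. Write $q(\varphi)$ for its probability under $q$. The \emph{PML} distribution~\cite{OSVZ04} maximizes $q(\varphi)$ over $\Delta_\cX$. An \emph{$e^{-t}$-approximate PML} is any $q\in\Delta_\cX$ that attains at least $e^{-t}$ times the maximum.

The main theorem of Hao and Orlitsky~\cite[Theorem 1]{HO19} concerns $C=4$. It provides a constant $c\in(0.01,0.1)$ such that, for $f\in\cF_{\rm add}$, $m\ge n_f(\ve)$, and $\ve\ge m^{-c}$, the PML plug-in estimator with $4m$ observations has error $(2+o(1))\ve$ with probability at least $1-e^{-4\sqrt m}$. They conjectured that both the factor $4$ and the restriction on $\ve$ can be removed, and asked for an extension to further symmetric properties.

\section{New results and implications}

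\subsection{New results}
Throughout, $n$ is the sample size of the plug-in estimator. For a constant $C\ge1$, put
\[
\eta:=1-\frac1C,\qquad c=c(C):=\frac{\eta}{1+2\eta}=\frac{C-1}{3C-2}.
\]
All statements are for sufficiently large $n$. The required size of $n$ and the $o(1)$ terms depend only on the constants fixed in the statement.

\subsubsection*{Lipschitz-property estimation}
Fix $C>1$ and $\kappa\in(0,c)$. Let $\ve\ge n^{-c+\kappa}$ and $t:=n^{\eta-\kappa}\min\{\ve,1\}^{1+\eta}$, so that $t\ge n^{\eta c}$. Draw $X^n$ from any $p\in\Delta_\cX$, on an alphabet of any size.
\begin{Theorem}\label{thm:main}
With probability at least $1-e^{-t}$, every $e^{-t}$-approximate PML $q$ satisfies
\[
|f(q)-f(p)|\le(2+o(1))\,\ve
\]
simultaneously for all $f\in\cF_{\rm add}\cup\cF_1$ with $C\cdot n_f(\ve)\le n$. If $\log k\le n^{\kappa/4}$, the class $\cF_R$ may be included as well.
\end{Theorem}

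\subsubsection*{Limits of plug-in estimation}
The next two theorems show that the exponent and the error factor are both optimal.
\begin{Theorem}\label{thm:lower}
Fix $C\ge1$ and $c'>c(C)$, and let $\ve:=n^{-c'}$. There are a constant $\kappa>0$ and an alphabet size $k=k(n)$ such that for every distribution estimator $\hat p$, some $p\in\Delta_\cX$ and $f\in\cF_{\rm add}\cap\cF_1$ satisfy $C\cdot n_f(\ve)\le n$ and
\[
\Pr\big(|f(\hat p(X^n))-f(p)|\ge n^{\kappa}\ve\big)\ge 2/5 .
\]
\end{Theorem}

\begin{Theorem}\label{thm:two}
There is an alphabet size $k=k(n)$ such that for every $\ve\in(0,1]$ and distribution estimator $\hat p$, some $p\in\Delta_\cX$ and $f\in\cF_{\rm add}$ satisfy $n_f(\ve)=0$ and $|f(\hat p(X^n))-f(p)|\ge(2-o(1))\ve$ with probability $1-o(1)$.
\end{Theorem}

\subsubsection*{Confusability}
Theorem~\ref{thm:main} comes from a statement that mentions no property. Call $p$ and $q$ \emph{$(\rho,m)$-confusable} if there are random $p',q'\in\Delta_\cX$ such that $\ell_1^<(p',p)\le\rho$ and $\ell_1^<(q',q)\le\rho$ always, and the unconditional laws of the profiles of size-$m$ samples from $p'$ and from $q'$ are within total variation $1/4$.

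Fix $C>1$ and $\kappa>0$. For $1\le t\le n^\eta$, put $\rho_0:=n^{-c}+(t/n^{\eta})^{1/(1+\eta)}$.
\begin{Theorem}\label{thm:conf}
For every $k$ and $p\in\Delta_\cX$, with probability at least $1-e^{-t}$ over $X^n\sim p$, every $e^{-t}$-approximate PML is $(n^\kappa\rho_0,\lfloor n/C\rfloor)$-confusable with $p$.
\end{Theorem}

Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:lip} and~\ref{sec:conf} prove Theorems~\ref{thm:main} and~\ref{thm:conf}, and Section~\ref{sec:low} proves Theorems~\ref{thm:lower} and~\ref{thm:two}.

\subsection{Implications}
\textbf{Theorem~\ref{thm:main}} with $C=4$ applies to all $\ve\ge n^{-3/10+\kappa}$. For $\ve\ge n^{-1/7+\kappa}$ we have $t\ge n^{1/2+3\kappa/4}$, so the confidence exceeds that of~\cite{HO19} throughout their range. For $\ve\ge n^{-1/21+\kappa}$, the theorem tolerates the approximation factor $\exp(-\cO(n^{2/3}\log^3n))$ that is attainable in near-linear time~\cite{CSS19}. Since one event serves all properties, $f$ may be chosen after seeing the data. The class $\cF_1$ contains the generalized distance to uniformity, a case that~\cite{HO19} left open.

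\textbf{Theorems~\ref{thm:main} and~\ref{thm:lower}} show how much of the conjecture in~\cite{HO19} is true. The factor $4$ can be replaced by any $C>1$ while keeping a polynomial range of accuracies. It cannot be replaced by $1$, because $c(1)=0$. The exponent $1/3$ is approached as $C\to\infty$, but no finite $C$ attains it.

\textbf{Theorem~\ref{thm:conf}} also applies to targets in metric spaces, since Lemma~\ref{lem:lecam} below uses only the triangle inequality. For example, if some estimator learns every distribution to sorted $\ell_1$ error $\ve\ge n^{-c+\kappa}$ from $n/C$ observations, then PML has error $(2+o(1))\ve$ from $n$.

\section{Related work and comparisons}\label{sec:rel}

\subsection{Plug-in property estimation}
Acharya, Das, Orlitsky, and Suresh~\cite{ADOS17} showed that PML inherits the guarantee of any profile-based estimator, with the error doubled and the failure probability multiplied by $e^{3\sqrt n}$. Hao and Orlitsky~\cite{HO19} applied this to the linear estimators of Valiant and Valiant~\cite{VV11}. Han and Shiragur~\cite{HS21} reduced the amplification to about $\exp(n^{1/3+o(1)})$. They deduced that for $\ve\ge n^{-1/3+o(1)}$, PML is optimal up to constant factors for the sorted distribution and for several standard properties. Charikar, Jiang, Shiragur, and Sidford~\cite{CJSS22} reached the same range efficiently. For arbitrary symmetric properties, the guarantee in~\cite{HO20} loses a factor of the profile entropy in sample size, which can be polynomial in $n$.

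\subsection{Comparison I: Theorem~\ref{thm:main} and related upper bounds}
The results at accuracy $n^{-1/3}$ need an optimal estimator with nearly sub-Gaussian tails. For a general Lipschitz property they give the rate of the hardest member of the class, which may be polynomially worse than the rate of the property at hand. Theorem~\ref{thm:main} competes with each property's own optimum. To our knowledge, the best earlier guarantee of this kind with constant overhead is that of~\cite{HO19}, and none was known for the non-additive classes.

\subsection{Comparison II: Theorem~\ref{thm:lower} and related lower bounds}
Han~\cite{Han21} proved that plug-in estimators lose a factor $\sqrt{\log n}$ against the worst-case Lipschitz rate when $\ve$ is polynomially below $n^{-1/3}$. His result assumes that the estimator is accurate in sorted $\ell_1$ distance, and it already rules out optimality of PML at all accuracies. Theorem~\ref{thm:lower} concerns the property-by-property benchmark. It starts above $n^{-1/3}$, gives a polynomial loss, and assumes nothing about the estimator. We use his idea of letting the property vary with the hypothesis.

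\subsection{Sources of the techniques}
Windows of constant width on the square-root scale, selected by a split sample, follow local moment matching~\cite{HJW18} and its smoothed form~\cite{HS21}. Lemma~\ref{lem:global} is a covering argument in the spirit of~\cite{CSS19,HS21}. Polynomial trade-offs between two sample sizes also arise in species estimation~\cite{PW19}.

The closest precedent for Lemma~\ref{lem:local} is the work of Han, Mart\'inez Le\'on, and Qian~\cite{HMQ26}. They prove local Hellinger bounds for the nonparametric maximum likelihood estimator of a mixture, by perturbing the mixing distribution locally and controlling the boundary error. They also reduce the alphabet size by random merging. Their log-likelihood is additive over observations, whereas the profile likelihood is a permanent. We pass between the two on one range of counts at a time, using a bound that adapts the spectral method of Han and Niles-Weed~\cite{HN24}; see~\cite{ACSS21} for matrices of small nonnegative rank.

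\section{Lipschitz-property estimation}\label{sec:lip}
This section derives Theorem~\ref{thm:main} from Theorem~\ref{thm:conf}. Let $\omega_f(\rho):=\sup\{|f(p)-f(p')|:\norm{p-p'}_1\le\rho\}$.

\begin{Lemma}\label{lem:lecam}
If $f$ is symmetric, $n_f(\ve)\le m$, and $p,q$ are $(\rho,m)$-confusable, then $|f(p)-f(q)|\le2\ve+2\omega_f(\rho)$.
\end{Lemma}
\begin{proof}
Permute the labels and the sample positions at random before applying the optimal estimator. This keeps its guarantee and makes it a randomized function of the profile. Under $p'$ its output is within $\ve+\omega_f(\rho)$ of $f(p)$ with probability at least $2/3$, so under $q'$ this happens with probability at least $5/12$. Under $q'$ the output is also within $\ve+\omega_f(\rho)$ of $f(q)$ with probability at least $2/3$. The two events must intersect.
\end{proof}

Apply Theorem~\ref{thm:conf} with $\kappa/8$ in place of $\kappa$. For the $t$ of Theorem~\ref{thm:main}, the radius $\rho$ satisfies
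\[
n^{-1/3}\le\rho\le2n^{-3\kappa/8}\min\{\ve,1\}.
\]
It suffices to show that $\omega_f(\rho)=o(\ve)$. This is immediate for $\cF_1$. For the other classes, let $d_x:=|p(x)-p'(x)|$, with $\sum_xd_x\le\rho$.

\paragraph{The class $\cF_R$} Couple $p$ and $p'$ maximally. The diagonal part costs at most $\sum_x d_x$. Off the diagonal, bound the cost by $\log(1/p(X))+\log(1/p'(Y))$, which contributes at most $\sum_xd_x\log(1/d_x)$. Hence $R(p,p')=\cO(\rho\log(ek/\rho))$, and this is $o(\ve)$ when $\log k\le n^{\kappa/4}$.

\paragraph{The class $\cF_{\rm add}$} Subtracting a constant, assume $g(1)=0$, so that $|g(y)|\le\log(1/y)$. A uniform distribution on $k'\in[n^3,k]$ symbols has property value $g(1/k')$, and its sample has no repetition with probability $1-o(1)$. By Lemma~\ref{lem:lecam} with radius $0$, we get $|g(1/k')-g(n^{-3})|\le2\ve$. Therefore, for every $k$ and $y$,
\[
|g(y)|\le3\log n+2\ve+1+\log(1+1/(ky)).
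\]
For $y>z\ge0$ we have $|yg(y)-zg(z)|\le(y-z)(|g(y)|+1)$. By concavity, $\sum_xd_x\log(1+1/(kd_x))\le\rho\log(1+1/\rho)$. Thus $\omega_f(\rho)=\cO(\rho(\log n+\ve))=o(\ve)$, and Theorem~\ref{thm:main} follows.

\section{Confusability of PML}\label{sec:conf}

\subsection{Proof outline of Theorem~\ref{thm:conf}}
First, we reduce to polynomial alphabets and to a likelihood that matches each symbol only with nearby counts. Second, we show that the expected profiles of the PML and of $p$ are close. The key estimate is local: counts of order $r^2$ are fitted as well as in a model with about $r$ parameters. Third, we split the difference between the two probability multisets into windows, and in each window into low and high frequencies. The low frequencies are small, so we can cancel them by a small perturbation. The high frequencies cannot be detected from $n/C$ observations. The cost of cancellation grows with $r$. Beyond $r=n^{c}$ it is cheaper to move every symbol to the center of its window.

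\subsection{Notation and two tools}\label{sec:tools}
Let $L:=\log n$, and let $\delta>0$ be a constant that is small in terms of $C$ and $\kappa$. Implicit constants may depend on $C$ and $\delta$. We write $A\lesssim B$ if $A\le n^{C_0\delta}B$ for large $n$, where $C_0$ depends only on $C$. A quantity is \emph{negligible} if it is $\cO(n^{-M})$ for every fixed $M$. Fix a smooth $\chi_*:\RR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Write $\Poi(j;u):=e^{-u}u^j/j!$. The inequality $j\log(j/u)-j+u\ge(\sqrt j-\sqrt u)^2$ and the Chernoff bound give
\begin{equation}\label{eq:tail}
\Poi(j;u)\le\Poi(j;j)\,e^{-(\sqrt j-\sqrt u)^2},\qquad
\Pr\big(|\sqrt{\Poi(u)}-\sqrt u|\ge y\big)\le2e^{-y^2}.
\end{equation}
For a finite signed measure $\omega$ on $\RR_+=[0,\infty)$, let $|\omega|$ be its total variation norm, and put
\[
P_a\omega(j):=\int\Poi(j;au)\,d\omega(u),\quad
\hat\omega(\xi):=\int\cos(\xi\sqrt u)\,d\omega(u),\quad
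\norm{\omega}_W:=\int_0^\infty|\omega((u,\infty))|\,du .
\]
We abbreviate $P_1$ to $P$ and regard sequences as measures on the integers. The function $\hat\omega$ is the Fourier transform of the even measure obtained from $\omega$ by $u\mapsto\pm\sqrt u$. The quantity $\norm\omega_W$ is the supremum of $\int g\,d\omega$ over $1$-Lipschitz $g$ with $g(0)=0$. The \emph{counting measure} of $\lambda\in\RR_+^k$ has a unit atom at each $\lambda_x$. The $W$-distance between two counting measures equals the sorted $\ell_1$ distance between the vectors.

The next two lemmas are proved in the appendix. The first says that on the square-root scale, Poisson noise damps frequencies as Gaussian noise of variance $1/4$ does. Let $\gamma_j:=\Gamma(j+1/2)/j!=\Theta((j+1)^{-1/2})$.
\begin{Lemma}\label{lem:herm}
There are polynomials $T_j$ with $|T_j(\xi)|\le2(1+\xi^2)e^{\xi^2/8}$ and $\EE\,T_{\Poi(u)}(\xi)=\cos(\xi\sqrt u)$. Moreover, for fixed $a>0$ we have $\int_0^\infty\Poi(j;as^2)\,ds=\gamma_j/(2\sqrt a)$ and
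\[
|P_a\omega(j)|\le\cO(\gamma_j)\int_\RR(1+\xi^2)\,e^{-\xi^2/(8a)}\,|\hat\omega(\xi)|\,d\xi .
\]
\end{Lemma}

\begin{Lemma}\label{lem:per}
Let $M$ be a nonnegative $N\times N$ matrix. If some $\tilde M$ of rank at most $d$ satisfies $|\tilde M-M|\le M/N$ entrywise, then
\[
\frac{\per M}{N!}\le e(N+1)^{d+1}\prod_{y}\frac{\sum_xM_{xy}}{N}.
\]
\end{Lemma}

\subsection{Two reductions}

\paragraph{Alphabet size} Let $k_0:=2n^8$. We will prove the theorem for $k\le k_0$ and $1\le t\le2n^\eta$, with total variation $o(1)$ in place of $1/4$. Here we deduce the case $k>k_0$.

For any $p\in\Delta_\cX$ and set $E$ of profiles, we claim that $\cX$ has a partition into exactly $k_0$ classes such that every non-singleton class has mass at most $n^{-3}$, and the merged distribution $\tilde p$ satisfies $\tilde p(E)\ge p(E)/2$. Keep the symbols of mass at least $n^{-8}$ as singletons, and assign the others independently and uniformly to $n^8$ buckets. The expected sum of squared bucket masses is at most $2n^{-8}$, so some bucket exceeds $n^{-3}$ with probability at most $2n^{-2}$. For a fixed sequence $x^n$, two of its distinct symbols collide with probability at most $n^{-6}$. Averaging over the sequences with profile in $E$ gives a suitable assignment, which we refine to have exactly $k_0$ classes.

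Suppose that merged versions $\tilde p,\tilde q$ of $p,q$ are confusable with radius $\rho$, through $\tilde p',\tilde q'$. Relabel $\tilde p'$ so that $\norm{\tilde p'-\tilde p}_1\le\rho$. Spread the $\tilde p'$-mass of each class in proportion to $p$ if it is at most $2n^{-3}$ (arbitrarily if $p$ vanishes there), and otherwise give it to one symbol of the class. The resulting $p'$ satisfies $\norm{p'-p}_1\le3\rho$. Its profile law is within $1/n$ of that of $\tilde p'$, since the profiles differ only if a class of mass at most $2n^{-3}$ is drawn twice. The same applies to $q$, so $p$ and $q$ are confusable with radius $3\rho$.

Now let $\rho$ be the small-alphabet radius for parameter $t+1$. Let $E$ be the set of profiles that have an $e^{-t}$-approximate PML $q$ not confusable with $p$ at radius $3\rho$. Apply the claim to $(p,E)$, and for each $\varphi\in E$ to $(q,\{\varphi\})$. Then $\tilde q$ is an $e^{-t-1}$-approximate PML on $k_0$ symbols for which the small-alphabet conclusion fails. Hence $p(E)\le2\tilde p(E)\le e^{-t}$. The constant factors in the radius are absorbed because $\kappa$ is arbitrary.

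From now on, $k\le k_0$.

\paragraph{Local likelihood} For $\lambda\in\RR_+^k$, let $\cL(\lambda)$ be the probability that independent counts $\Poi(\lambda_x)$ have profile $\varphi$. For a profile of length $n$, this is $\Poi(n;\norm\lambda_1)$ times the profile probability of $\lambda/\norm\lambda_1$. So an $e^{-t}$-approximate PML $q$ satisfies $\cL(nq)\ge e^{-t}\cL^*$, where $\cL^*:=\max_\lambda\cL(\lambda)$.

Define the \emph{cell} of $u$ to be $\lfloor\sqrt u/L\rfloor$. Let $K(j,u):=\Poi(j;u)$ if the cells of $j$ and $u$ differ by at most one, and $K(j,u):=0$ otherwise. Let $\cL_K(\lambda)\le\cL(\lambda)$ be the sum of $\prod_xK(j_x,\lambda_x)$ over all count vectors with profile $\varphi$. Call $\lambda$ \emph{admissible} if $\norm\lambda_1\le2n$ and $\cL_K(\lambda)\ge e^{-t-1}\cL^*$.

\begin{Lemma}\label{lem:clean}
For every $e^{-t}$-approximate PML $q$, there is an admissible $\lambda$ with $\norm{\lambda-nq}_1=\cO(\sqrt{nt})$.
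\end{Lemma}
\begin{proof}
Let the \emph{type} $\tau$ of a count vector record the set $S$ of symbols for which the cells of $j_x$ and $nq(x)$ differ by more than one, together with their counts. Let $\lambda^\tau$ be $nq$ with $nq(x)$ replaced by $j_x$ on $S$, and let $D_\tau:=\sum_{x\in S}(\sqrt{j_x}-\sqrt{nq(x)})^2\ge L^2|S|$. By~\eqref{eq:tail},
\[
\cL(nq)\le\sum_\tau e^{-D_\tau}\cL_K(\lambda^\tau),\qquad\text{while}\qquad
\sum_\tau e^{-D_\tau/2}\le\big(1+(n+1)e^{-L^2/2}\big)^k\le2 .
\]
So some $\tau$ has $e^{-D_\tau/2}\cL_K(\lambda^\tau)\ge e^{-t-1}\cL^*$. This forces $D_\tau\le2t+2$. By Cauchy--Schwarz, $\norm{\lambda^\tau-nq}_1\le2\sqrt{nD_\tau}+D_\tau=\cO(\sqrt{nt})$, which is $o(n)$.
\end{proof}

\begin{Lemma}\label{lem:rank}
For $\Lambda\ge1$, there is a kernel $\tilde K$ of rank $\cO(L^2\sqrt\Lambda)$ on $\{j,u\le5\Lambda\}$ such that $|\tilde K-K|\le e^{-L^2}K$.
\end{Lemma}
\begin{proof}
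Treat each cell $i$ of $j$ separately. The cells $i\le2$ contain $\cO(L^2)$ integers. For $i\ge3$, put $j_0:=i^2L^2$. For $u$ in the three relevant cells, $K(j,u)$ is a function of $j$, times a function of $u$, times $e^z$, where $z:=(j-j_0)\log(u/j_0)$ satisfies $|z|\le10L^2$. Replace $e^z$ by its Taylor polynomial of a sufficiently large degree $\cO(L^2)$.
\end{proof}

\subsection{The expected profile of PML}
Let $\theta:=np$. Let $\mu$ and $\nu$ be the counting measures of $\theta$ and of an admissible $\lambda$, and put
\[
\sigma:=\mu-\nu,\qquad h:=P\sigma .
\]
Thus $h$ is the difference between the two expected profiles under Poisson sampling. In the next two lemmas we bound failure probabilities for independent counts $\Poi(\theta_x)$. Conditioning on their sum being $n$ multiplies these probabilities by at most $e\sqrt n$.

\begin{Lemma}\label{lem:global}
With probability at least $1-e^{-t}/2$, every admissible $\lambda$ satisfies $\norm h_W=\cO(Ln^{2/3}+\sqrt{nt})$.
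\end{Lemma}
\begin{proof}
For a fixed vector $\lambda^\circ$ with $\norm{\lambda^\circ}_1\le3n$ and counting measure $\nu^\circ$, let $Z_{\lambda^\circ}:=\norm{\varphi-P\nu^\circ}_W$. Suppose first that the counts are $N_x\sim\Poi(\lambda^\circ_x)$, and let $V_j$ be the variance of $\#\{x:N_x\ge j\}$. With independent copies $N_x'$,
\[
\sum_j\sqrt j\,V_j\le\sum_x\EE\big[\sqrt{N_x}\,|N_x-N_x'|\big]\le\sqrt2\,\norm{\lambda^\circ}_1 .
\]
The mean absolute deviation of a sum of independent indicators with variance $V$ is at most $\min\{\sqrt V,2V\}\le2V^{2/3}$. H\"older's inequality gives
\[
\EE Z_{\lambda^\circ}\le2\Big(\sum_j\sqrt jV_j\Big)^{2/3}\Big(\sum_{1\le j\le n^2}\frac1j\Big)^{1/3}+2\sum_{j>n^2}V_j=\cO(Ln^{2/3}).
\]
Adding an observation changes $Z_{\lambda^\circ}$ by at most $1$, so its mean given the sample size is $1$-Lipschitz in that size. McDiarmid's inequality and the Poisson tail bound then give $\Pr(Z_{\lambda^\circ}>\EE Z_{\lambda^\circ}+s)\le4\exp(-c_1s^2/n)$ for $n^{2/3}\le s\le n$, with an absolute constant $c_1>0$.

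Now take an admissible $\lambda$. Raise its entries to at least $n^{-10}$, which decreases $\log\cL$ by at most $1$. Then round each $\log\lambda_x$ at random, without bias, to an adjacent multiple of $n^{-1/3}$. The function $\log\cL(\lambda)+\norm\lambda_1$ is convex in $(\log\lambda_x)_x$, and rounding increases the mean of $\norm\lambda_1$ by $\cO(n^{1/3})$. By Jensen's inequality, some outcome $\lambda^\circ$ satisfies
\[
\cL(\lambda^\circ)\ge e^{-D}\cL(\theta)\quad\text{with } D=t+\cO(n^{1/3}),\qquad \norm{\lambda^\circ-\lambda}_1=\cO(n^{2/3}).
\]
Up to ordering, $\lambda^\circ$ lies in a fixed set of size $\exp(\cO(n^{1/3}L^2))$. For each member of this set,
\[
{\Pr}_\theta\big(\cL(\lambda^\circ)\ge e^{-D}\cL(\theta),\ Z_{\lambda^\circ}>s\big)\le e^D\,{\Pr}_{\lambda^\circ}(Z_{\lambda^\circ}>s).
\]
Let $s$ be a large multiple of $Ln^{2/3}+\sqrt{nt}$ and take a union bound. With the required probability, both $Z_\theta$ and $Z_{\lambda^\circ}$ are at most $s$. Finally, $\norm h_W\le Z_\theta+Z_{\lambda^\circ}+\norm{\lambda^\circ-\lambda}_1$.
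\end{proof}

The next lemma is the local estimate. For $r\ge1$, put $B_r:=\sqrt{n(r+t)}/r$.
\begin{Lemma}\label{lem:local}
With probability at least $1-e^{-t}/2$, every admissible $\lambda$ satisfies $\sum_{j\ge r^2}|h(j)|\le n^\delta B_r$ for all $r\ge1$.
\end{Lemma}
\begin{proof}
Let $F:=P\mu+1/n$ and $G:=P\nu+1/n$, so that $h=F-G$. Define
\[
\mathcal E(\Lambda):=\sum_{j\le\Lambda}\frac{h(j)^2}{F(j)+G(j)} .
\]
Fix a scale $\Lambda=8^in^\delta\le n$, with $i\ge0$ an integer. Put $D:=t+L^3\sqrt\Lambda$, $\chi(u):=\chi_*(u/\Lambda)$, and $v:=P(\chi\sigma)/2$. Note that $-P\nu/2\le v\le P\mu/2$. We will show that
\begin{equation}\label{eq:rec}
\mathcal E(\Lambda/2)\le\cO(1/L)\,\mathcal E(4\Lambda)+\cO(D).
\end{equation}

\emph{Step 1: Resampling the small entries.} We claim that
\begin{equation}\label{eq:basic}
\sum_{j\le3\Lambda}\Big[\varphi_j\log\Big(1+\frac{v(j)}{G(j)}\Big)-v(j)\Big]\le\cO(D).
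\end{equation}
Let $A:=\{x:\lambda_x\le4\Lambda\}$, and let $\nu_A$ be the corresponding part of $\nu$. Under $K$, symbols in $A$ have counts at most $5\Lambda$, and the other symbols have counts above $3\Lambda$. If $A$ is empty, then $\varphi_j=0$ for $j\le3\Lambda$ and $v\ge0$, so~\eqref{eq:basic} holds. Otherwise, consider the nonnegative measure
\[
\nu^\dagger:=\nu_A+\tfrac12\chi\sigma+\tfrac1n\,\mathrm{Leb}_{[0,6\Lambda]} .
\]
For $\mathbf j=(j_y)_{y\in A}$, let $Q(\mathbf j)$ be the sum of $\prod_{x\notin A}K(j_x,\lambda_x)$ over all completions of $\mathbf j$ to a count vector with profile $\varphi$. This is a symmetric function of $\mathbf j$. By Lemmas~\ref{lem:per} and~\ref{lem:rank},
\[
\cL_K(\lambda)=\sum_{\mathbf j}Q(\mathbf j)\frac{\per(K(j_y,\lambda_x))_{x,y\in A}}{|A|!}
\le e^{\cO(D)}\sum_{\mathbf j}Q(\mathbf j)\prod_{y\in A}\frac{P\nu_A(j_y)}{|A|},
\]
where $\mathbf j$ ranges over vectors with entries at most $5\Lambda$. On the other hand, redrawing the entries in $A$ independently from $\nu^\dagger/|\nu^\dagger|$ shows that
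\[
\cL^*\ge\sum_{\mathbf j}Q(\mathbf j)\prod_{y\in A}\frac{P\nu^\dagger(j_y)}{|\nu^\dagger|}.
\]
Since $\lambda$ is admissible, some $\mathbf j$ with $Q(\mathbf j)>0$ satisfies
\[
\sum_{y\in A}\log\frac{P\nu^\dagger(j_y)}{P\nu_A(j_y)}\le\cO(D)+|A|\log\frac{|\nu^\dagger|}{|A|}\le\cO(D)+|\nu^\dagger|-|A| .
\]
As $Q(\mathbf j)>0$, each $j\le3\Lambda$ occurs exactly $\varphi_j$ times in $\mathbf j$. For these $j$, we have $P\nu_A\le G$, and $P\nu^\dagger$ differs negligibly from $G+v\ge1/n$. For $3\Lambda<j\le5\Lambda$, the term $v(j)$ is negligible, so the Lebesgue part ensures $P\nu^\dagger\ge P\nu_A$. Also, $|\nu^\dagger|-|A|=\sum_{j\le3\Lambda}v(j)+\cO(1)$. This proves~\eqref{eq:basic}.

\emph{Step 2: Passing to expectations.} For a fixed function $\psi$ supported on $\{j\le3\Lambda\}$, independence gives
\[
\EE\exp\Big(-\sum_j\varphi_j\psi(j)\Big)\le\exp\Big(-\sum_jP\mu(j)(1-e^{-\psi(j)})\Big).
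\]
We need the resulting lower-tail bound for the data-dependent function $\psi=\log((G+v)/G)$. Both $G+v$ and $G$ have the form $P\omega+1/n$ with $\omega\ge0$ and $|\omega|\le2k$. By Lemma~\ref{lem:rank} and~\eqref{eq:tail}, the restrictions of such $P\omega$ to $\{j\le3\Lambda\}$ are negligibly far from a fixed subspace of dimension $\cO(L^2\sqrt\Lambda)$, and they are bounded by $2k$. Hence the possible $\psi$ have an $n^{-30}$-net in the supremum norm of size $\exp(\cO(L^3\sqrt\Lambda))$.

Apply Markov's inequality and a union bound over these nets and all scales. With the required probability,
\[
\sum_{j\le3\Lambda}\varphi_j\log\Big(1+\frac{v(j)}{G(j)}\Big)\ge\sum_{j\le3\Lambda}\frac{P\mu(j)\,v(j)}{G(j)+v(j)}-\cO(D)
\]
for every $\lambda$. Replacing $P\mu$ by $F$ increases the last sum by at most $\cO(1)$, since $v/(G+v)\le1$. Together with~\eqref{eq:basic}, this yields
\begin{equation}\label{eq:psi}
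\sum_{j\le3\Lambda}\Psi(j)\le\cO(D),\qquad\text{where }\Psi:=\frac{v(h-v)}{G+v}.
\end{equation}

\emph{Step 3: The boundary.} For $j\le\Lambda/2$ we have $v=h/2$, and hence $\Psi=h^2/(2(F+G))$, up to negligible errors.

Consider $\Lambda/2<j\le3\Lambda$. Only $u$ with $|\sqrt u-\sqrt j|\le L$ contribute non-negligibly below, and for them $z:=\log(u/j)$ is $\cO(L/\sqrt\Lambda)$. Let $a_l$ be the integral of $z^l\,\Poi(j;u)\,d\sigma(u)$ over these $u$. Put $d:=\lceil L\rceil$, and let $M$ be a large constant depending on $\delta$. For $0\le i\le M$,
\[
\Poi(j+id;u)=\varrho_i\,\Poi(j;u)\,e^{idz},\qquad\varrho_i:=\frac{j^{id}j!}{(j+id)!}=1-o(1).
\]
Since $dz=\cO(L^2n^{-\delta/2})$, it follows that $(F+G)(j+id)\le2(F+G)(j)$ and
\[
\frac{h(j+id)}{\varrho_i}=\sum_{l=0}^Mi^l\,\frac{d^la_l}{l!}+\cO(n^{-10}).
\]
Inverting this Vandermonde system bounds each $d^l|a_l|$ by $\cO(\sum_i|h(j+id)|+n^{-10})$. The function $z\mapsto\chi(je^z)$ has bounded derivatives of each order. Expanding it to order $M$ shows that $\epsilon(j):=v(j)-\chi(j)h(j)/2$ satisfies
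\[
|\epsilon(j)|\le\cO(1/L)\sum_{i=0}^M|h(j+id)|+\cO(n^{-10}).
\]

We now distinguish two cases, suppressing the argument $j$.
\begin{itemize}
\item If $F\le4G$, then $G+v\ge(F+G)/10$ and $v(h-v)\ge-|\epsilon h|-\epsilon^2$.
\item If $F>4G$, then $h\ge\frac35(F+G)$. When $v\ge0$, we have $v\le F/2\le h$, so $\Psi\ge0$. Suppose $v<0$. For some $\zeta=\cO(L/\sqrt\Lambda)$, the Lipschitz bound on $\chi$ gives $2v\ge\chi h-\zeta(F+G)$ and $2v\ge-(\chi+\zeta)G$. The first inequality forces $\chi\le2\zeta$, and then the second gives $|v|\le2\zeta G$. Hence $\Psi\ge-4\zeta(F+G)\ge-\cO(\zeta)h^2/(F+G)$.
\end{itemize}
In both cases,
\[
\Psi(j)\ge-\cO(1/L)\sum_{i=0}^M\frac{h(j+id)^2}{(F+G)(j+id)}-\cO(n^{-2}).
\]
Substituting into~\eqref{eq:psi} proves~\eqref{eq:rec}.

\emph{Step 4: Iteration.} Start from any scale below $n^{3/4}$ and iterate~\eqref{eq:rec} up to scale $n$. The additive terms form a convergent geometric series. There are $\Theta(L)$ steps and $\mathcal E\le2k$, so the remainder is negligible. Thus $\mathcal E(\Lambda)=\cO(t+L^3n^{\delta/2}\sqrt\Lambda)$ for all $1\le\Lambda\le2n^{2/3}$.

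We also have $\sum_{j\ge\Lambda}(P\mu+P\nu)(j)\le3n/\Lambda$. For $\Lambda\le n^{2/3}$, Cauchy--Schwarz gives $\sum_{\Lambda\le j<2\Lambda}|h(j)|=\cO(\sqrt{\mathcal E(2\Lambda)n/\Lambda})$. Sum this over $\Lambda=r^2,2r^2,\ldots$ up to $n^{2/3}$. The remaining $j$ contribute at most $3n/\max\{r^2,n^{2/3}\}\le3\sqrt{n/r}\le 3B_r$.
\end{proof}

\subsection{Constructing the perturbations}
Assume the conclusions of Lemmas~\ref{lem:global} and~\ref{lem:local}. Fix an approximate PML $q$ and the vector $\lambda$ from Lemma~\ref{lem:clean}. Put
\[
a:=1/C+\delta,\qquad b:=1-\delta>a,\qquad J:=\lceil n^c\rceil .
\]
We construct random $\theta',\lambda'\in\RR_+^k$, close to $\theta$ and $\lambda$, such that Poisson counts with means $a\theta'$ and $a\lambda'$ have nearly the same law. We will use that $n^{2/3}$, $\sqrt{nt}$, $J^2$, and $n/J$ are all $\cO(n\rho_0)$.

\paragraph{Windows} Let $H(j):=\sum_{i\ge j}P_\delta\sigma(i)$. Binomial thinning does not increase $\norm\cdot_W$, so $\sum_{j\ge1}|H(j)|\le\norm h_W$. For each integer $w\ge0$, choose an integer $j_w\in[w^2,(w+1)^2)$ that minimizes $|H|$. Define a partition of unity and the corresponding measures by
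\[
\chi_w(u):=\Pr(j_w\le\Poi(\delta u)<j_{w+1}),\qquad\mu_w:=\chi_w\mu,\quad\nu_w:=\chi_w\nu,\quad\sigma_w:=\chi_w\sigma .
\]
The choice of $j_w$ gives
\begin{equation}\label{eq:flux}
\sum_{w\ge1}(2w+1)\Big|\sum_{w'\ge w}\sigma_{w'}(\RR_+)\Big|=\sum_{w\ge1}(2w+1)|H(j_w)|\le\norm h_W\lesssim n\rho_0 .
\end{equation}
Let $s_w:=w/\sqrt\delta$ and $I_w:=\{u\ge0:|\sqrt u-s_w|\le n^\delta\}$. By~\eqref{eq:tail}, $\chi_w(u)$ decays like a Gaussian in $\sqrt u-s_w$. So the parts of $\mu_w$ and $\nu_w$ with $|\sqrt u-s_w|>n^\delta/8$ are negligible, even when summed over $w$ with polynomial weights.

Put $A_w:=\sum_j|h(j)|\Pr(j_w\le\Bin(j,\delta)<j_{w+1})$. Thinning splits a $\Poi(u)$ count into independent counts $Y\sim\Poi(\delta u)$ and $Y'\sim\Poi(bu)$. By Lemma~\ref{lem:herm}, the variable $\mathbf 1\{j_w\le Y<j_{w+1}\}\,T_{Y'}(\xi/\sqrt b)$ has mean $\chi_w(u)\cos(\xi\sqrt u)$. Conditioning on $Y+Y'$ and integrating against $\sigma$, we obtain
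\begin{equation}\label{eq:four}
|\hat\sigma_w(\xi)|\le\cO(A_w)(1+\xi^2)\,e^{\xi^2/(8b)} .
\end{equation}

\paragraph{Frequency cutoffs} Divide the indices $w\le J$ into groups labeled by $r=1,2,4,\ldots$. Group $1$ is $\{0,1\}$, and group $r\ge2$ consists of the indices in $[r,2r)$. We have $\Bin(j,\delta)\le j$, and $h(0)=-\sum_{j\ge1}h(j)$. Lemma~\ref{lem:local} therefore shows that the $A_w$ in group $r$ sum to at most $2n^\delta B_r$. For $w$ in group $r$, define $X$, $\Omega>0$, and $M_w$ by
\begin{equation}\label{eq:X}
X^{2/a-1/b}=n^{3\delta}B_r,\qquad X=e^{\Omega^2/8},\qquad M_w:=A_wX^{1/b}.
\end{equation}
Then $\Omega=\cO(\sqrt L)$. The $M_w$ in group $r$ sum to $\lesssim B_r^{2b/(2b-a)}\lesssim B_r^{2/(1+\eta)}$. Moreover,
\[
rB_r^{2/(1+\eta)}=n\left(\frac{r^{\eta-1}(r+t)}{n^\eta}\right)^{1/(1+\eta)}\le n\left(\frac{J^\eta+t}{n^\eta}\right)^{1/(1+\eta)} .
\]
The exponent $c$ solves $(1-c)\eta/(1+\eta)=c$. Hence
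\begin{equation}\label{eq:cost}
\sum_{w\le J}(w+1)(M_w+1)\lesssim n\rho_0 .
\end{equation}

For $w\le J$, let $\tau_w$ be the signed measure on $\RR_+$ with $\hat\tau_w(\xi)=\hat\sigma_w(\xi)\,\chi_*(|\xi|-\Omega+1)$. In the variable $s=\pm\sqrt u$, it is $\sigma_w$ convolved with a kernel that is bounded by $\cO(\Omega)$ and is $\cO(|s|^{-M})$ for every fixed $M$, uniformly in $\Omega$. So $\tau_w$ has negligible variation on $\{|\sqrt u-s_w|>n^\delta/4\}$. By~\eqref{eq:four} and Fourier inversion, its density in $s$ is at most $M_wn^{o(1)}$. The transform of $\sigma_w-\tau_w$ vanishes on $[-\Omega,\Omega]$, so Lemma~\ref{lem:herm} and~\eqref{eq:four} give
\begin{equation}\label{eq:res}
|P_a(\sigma_w-\tau_w)(j)|\le n^{o(1)}\gamma_j\,A_wX^{1/b-1/a}.
\end{equation}

Write $\tau_w=\tau_w^+-\tau_w^-$ for the Jordan decomposition. Let $\pi_w$ be the measure on $I_w$ with constant density $M_w+1$ in the variable $\sqrt u$. Define the nonnegative measures
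\[
\mu_w^*:=(\mu_w+\tau_w^-)|_{I_w}+\pi_w,\qquad\nu_w^*:=(\nu_w+\tau_w^+)|_{I_w}+\pi_w .
\]
Their difference is $\sigma_w-\tau_w$ up to a negligible measure, and $|\mu_w^*-\mu_w|+|\nu_w^*-\nu_w|\lesssim M_w+1$.

\paragraph{The random vectors} Choose integers $n_w\ge0$ so that each tail sum $\sum_{w'\ge w}n_{w'}$ is $\sum_{w'\ge w}|\mu_{w'}|$ rounded to the nearest integer, with ties rounded down. Then $\sum_wn_w=k$. Let $e_w\le1/2$ be the absolute rounding error. An entry $\theta_x\notin I_w$ contributes $0$ or $1$ to the tail sum, up to a negligible error. So we also have $e_w\le\mu(I_w)$, up to an error that is negligible in the above sense.

Both $\theta'$ and $\lambda'$ consist of blocks of $n_w$ entries. For $w\le J$, the entries of block $w$ are drawn independently from $\mu_w^*/|\mu_w^*|$ for $\theta'$, and from $\nu_w^*/|\nu_w^*|$ for $\lambda'$. For $w>J$, they equal $s_w^2$ in both vectors.

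\paragraph{Indistinguishability} For $w\le J$, let $\mathcal H_w:=\sum_j(\sqrt{P_a\mu_w^*(j)}-\sqrt{P_a\nu_w^*(j)})^2$. Each term is at most $|P_a(\mu_w^*-\nu_w^*)(j)|$, so the $j$ with $|\sqrt{j/a}-s_w|>n^\delta/2$ contribute negligibly. For the other $j$, Lemma~\ref{lem:herm} gives $P_a\pi_w(j)\ge(M_w+1)\gamma_j/3$, and their $\gamma_j$ sum to $\cO(n^\delta)$. By~\eqref{eq:res}, up to a negligible error,
\[
\mathcal H_w\le n^{\delta+o(1)}\,\frac{A_w^2X^{2/b-2/a}}{M_w+1}\le n^{\delta+o(1)}A_wX^{1/b-2/a}.
\]
By~\eqref{eq:X}, each group contributes at most $n^{-\delta+o(1)}$. Hence $\sum_{w\le J}\mathcal H_w=o(1)$.

Nonzero vectors $y,z$ in $\ell_2$ satisfy $\big\|y/\norm y-z/\norm z\big\|\le2\norm{y-z}/\norm y$. So for one entry of block $w$, the squared Hellinger distance between the two count laws is at most $4\mathcal H_w/|\mu_w^*|$. This distance is subadditive over independent coordinates, and $n_w\le|\mu_w|+1\le|\mu_w^*|$. The two count vectors are therefore within total variation $o(1)$.

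\paragraph{Size of the perturbation} Let $\nu_w'$ be the counting measure of block $w$ of $\lambda'$, and let $\Delta_w:=\EE\nu_w'-\nu_w$. Comparing a Lipschitz test function with its values at the points $s_w^2$, and summing by parts, gives
\[
\Big\|\sum_w\Delta_w\Big\|_W\le\sum_w\int|u-s_w^2|\,|d\Delta_w(u)|+\sum_{w\ge1}(s_w^2-s_{w-1}^2)\Big|\sum_{w'\ge w}\Delta_{w'}(\RR_+)\Big| .
\]
Up to a negligible error, the right side is $\lesssim\sum_w(w+1)(|\Delta_w|+e_w+|H(j_w)|)$. The terms $|H(j_w)|$ are handled by~\eqref{eq:flux}.

For $w\le J$, we have $|n_w-|\nu_w||\le1+A_w$, and hence $|\Delta_w|+e_w\lesssim M_w+1$. These terms are handled by~\eqref{eq:cost}. For $w>J$, we have $|\Delta_w|\le|\mu_w|+|\nu_w|+e_w+e_{w+1}$. Each $u$ lies in $\cO(n^\delta)$ of the intervals $I_w$, and $u\in I_w$ with $w>J$ implies $w=\cO(u/J)$. So these terms contribute
\[
\lesssim\sum_{w>J}w\,(\mu+\nu)(I_w)\lesssim n/J .
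\]
Altogether, $\norm{\sum_w\Delta_w}_W\lesssim n\rho_0$.

It remains to bound the fluctuations of the random blocks. The first moments $m_w:=\int u\,d\EE\nu_w'$ sum to $\lesssim n$ by the preceding bound. The binomial variable $\nu_w'((u,\infty))$ is constant for $u\notin I_w$, and has variance at most $m_w/u$. Thus
\[
\sum_{w\le J}\EE\norm{\nu_w'-\EE\nu_w'}_W\le\sum_{w\le J}\int_{I_w}\sqrt{m_w/u}\,du\lesssim\sum_{w\le J}\sqrt{m_w}\lesssim\sqrt{Jn}\lesssim n^{2/3}.
\]
With Lemma~\ref{lem:clean}, this gives $\EE\,\ell_1^<(\lambda',nq)\lesssim n\rho_0$. The same argument, without the terms $A_w$ and $H(j_w)$, gives $\EE\,\ell_1^<(\theta',np)\lesssim n\rho_0$.

\paragraph{Final analysis} If $n^\kappa\rho_0\ge2$, take $p'=q'=p$. Otherwise, for small $\delta$, Markov's inequality shows that with probability $1-o(1)$ both sorted distances are at most $n^{1+\kappa/2}\rho_0=o(n)$. On this event put $p':=\theta'/\norm{\theta'}_1$ and $q':=\lambda'/\norm{\lambda'}_1$, and off it put $p':=p$ and $q':=q$. Then $p'$ and $q'$ are always within $n^\kappa\rho_0$ of $p$ and $q$.

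Since $a>1/C$, a Poisson sample with means $a\theta'$ has at least $m:=\lfloor n/C\rfloor$ points with probability $1-o(1)$. Given $\theta'$, a random selection of $m$ of them is an i.i.d.\ sample from $\theta'/\norm{\theta'}_1$. The same holds for $\lambda'$, and the selection cannot increase total variation. The two profile laws are therefore within $o(1)$, which proves Theorem~\ref{thm:conf}.

\section{Limits of plug-in estimation}\label{sec:low}

\subsection{Proof of Theorem~\ref{thm:lower}}
We hide a sign in each of many windows. No single sign can be detected from $n$ observations, but any prescribed signed sum over the windows can be estimated from $n/C$.

Fix $\beta$ with $c<\beta<\min\{c',1/3\}$, and then $\kappa>0$ with $3\kappa<\min\{c'-\beta,\,(3C-2)(\beta-c)/2\}$. Let $\delta$ be small in terms of these constants. We keep the conventions of Section~\ref{sec:tools}, and redefine the window parameters.

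\paragraph{Construction} Put $r:=n^\beta$, $W:=n^\delta$, $J:=\lfloor r/(8W)\rfloor$, and $s_w:=r+(8w-4)W$ for $1\le w\le J$. Let $B$ be a smooth even probability density supported in $[-1,1]$, and define
\[
\pi_w(s):=\frac{\mathbf 1\{|s-s_w|\le2W\}}{8W}+\frac1{2W}B\Big(\frac{s-s_w}W\Big),\qquad
G_w(s):=B\Big(\frac{s-s_w}W\Big)\sin(\Omega(s-s_w)).
\]
Here $\Omega$ is chosen as follows. Let $N$ be the least integer for which $\bar n:=N\sum_w\int s^2\pi_w(s)\,ds$ is at least $(1+\delta)n$. Then $\bar n=(1+\delta+o(1))n$ and $N=\Theta(n^{1-3\beta+\delta})$. Set $k:=JN=\Theta(n/r^2)$, and define $\Omega>0$ by $e^{\Omega^2/8}=X:=n^\delta\sqrt N$.

Let $\hat G_w$ be the Fourier transform of $s\mapsto G_w(|s|)$. Since $B$ is smooth, $\int|\hat G_w|=\cO(1)$, and the part of this integral with $||\xi|-\Omega|>1$ is negligible.

Draw uniform signs $z\in\{\pm1\}^J$. For each $w$, draw $N$ independent values $\sqrt{\theta_x}$ from the probability density $\pi_w+z_wG_w/(2W)$. Let $p:=\theta/\norm\theta_1$. For a small absolute constant $c_0>0$, define
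\[
f_w(q):=\frac{c_0r}{\bar n\Omega}\sum_xG_w\big(\sqrt{\bar nq(x)}\big),\qquad f_z:=\sum_wz_wf_w,\qquad\Delta:=\frac{c_0}{r\Omega}.
\]
The $G_w$ have disjoint supports in $[r,2r]$. So $f_z(q)=\sum_x\phi(q(x))$ for a function $\phi$ with $|\phi'(y)|+|\phi(y)/y|=\cO(c_0)$, and hence $f_z\in\cF_{\rm add}\cap\cF_1$. At most $\bar n/r^2$ symbols have $\bar nq(x)\ge r^2$, which gives
\begin{equation}\label{eq:bdd}
\sum_w|f_w(q)|=\cO(\Delta)\qquad\text{for every }q\in\Delta_\cX .
\end{equation}

Given $z$, the variable $f_z(\theta/\bar n)$ has mean $\Theta(\Delta)$, because $\int\pi_wG_w=0$ and $\int G_w^2=\Theta(W)$. Its standard deviation is $\cO(\Delta/\sqrt k)$. The total $\norm\theta_1$ has mean negligibly far from $\bar n$ and variance $\cO(nW^2)$, so normalization changes $f_z$ by $o(\Delta)$ with probability $1-o(1)$. Hence, for a constant $c_1>0$, we have $f_z(p)\ge c_1\Delta$ with probability $1-o(1)$.

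\paragraph{Each property is easy} Fix $z$ and an arbitrary $q\in\Delta_\cX$. From $m:=\lfloor n/C\rfloor$ observations we can extract, with probability $1-o(1)$, independent Poisson samples of mean sizes $\delta m$ and $(1-2\delta)m$. Let their counts be $Y_x$ and $Y_x'$, and put $a:=(1-2\delta)m/\bar n$. Define
\[
U_w(j):=\frac1{2\pi}\int_{|\xi|\le\Omega+1}\hat G_w(\xi)\,T_j(\xi/\sqrt a)\,d\xi .
\]
By Lemma~\ref{lem:herm}, $|U_w|\le n^{o(1)}X^{1/a}$, and $\EE\,U_w(Y_x')$ is negligibly far from $G_w(\sqrt{\bar nq(x)})$.

Let $w(x)$ be the index of the center nearest to $\sqrt{Y_x\bar n/(\delta m)}$. If $\sqrt{\bar nq(x)}$ lies in the support of $G_w$, then $w(x)=w$ except with negligible probability. So
\[
\frac{c_0r}{\bar n\Omega}\sum_xz_{w(x)}U_{w(x)}(Y_x')
\]
estimates $f_z(q)$ with negligible bias. Its terms are independent, and its standard deviation is
\begin{equation}\label{eq:easy}
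\lesssim\frac{\Delta X^{C}}{\sqrt k}\lesssim\Delta\sqrt{\frac{N^{C-1}}J}\lesssim\Delta\,n^{-(3C-2)(\beta-c)/2}\le\Delta\,n^{-3\kappa}.
\end{equation}

\paragraph{The signs are hidden} Reveal independent counts $\Poi(\theta_x)$, together with the window of each symbol. Given $z$, the counts in window $w$ are i.i.d.\ with law $Q_w+z_wD_w$, where
\[
Q_w(j):=\int\Poi(j;s^2)\pi_w(s)\,ds,\qquad D_w(j):=\frac1{2W}\int\Poi(j;s^2)G_w(s)\,ds .
\]
Lemma~\ref{lem:herm} gives $|D_w(j)|\le n^{o(1)}\gamma_j/(WX)$. It also gives $Q_w(j)\ge\gamma_j/(20W)$ when $|\sqrt j-s_w|\le3W/2$. The sum of $|D_w(j)|$ over the other $j$ is negligible. So outside a set of negligible probability, $|D_w/Q_w|\le\zeta:=n^{-\delta/2}/\sqrt N$.

After discarding that set, the log-likelihood ratio for $z_w$ is a sum of $N$ independent terms, each of size $\cO(\zeta)$ and mean $\cO(\zeta^2)$. By Hoeffding's inequality, with probability $1-o(1)$ all $J$ ratios are at most $n^{-\delta/4}$ in absolute value. The signs are independent given the counts. We can therefore couple $z$ with a uniform $z'$, independent of the counts, so that on this event $z_w\ne z_w'$ has conditional probability at most $n^{-\delta/4}$ for each $w$.

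\paragraph{Final analysis} With probability $1-o(1)$ the Poisson sample has at least $n$ points. Give $\hat p$ a random selection of $n$ of them in random order, which is an i.i.d.\ sample from $p$. By~\eqref{eq:bdd}, $\EE|f_z(\hat p)-f_{z'}(\hat p)|=o(\Delta)$. By symmetry, $f_{z'}(\hat p)\le0$ with probability at least $1/2$. Hence $f_z(p)-f_z(\hat p)\ge c_1\Delta/2$ with probability at least $1/2-o(1)$, and the same bound holds for some fixed $z$ and $p$.

Let $f:=(n^{2\kappa}\ve/\Delta)f_z$. The multiplier is at most $1$, so $f\in\cF_{\rm add}\cap\cF_1$. By~\eqref{eq:easy} and Chebyshev's inequality, $n_f(\ve)\le m$ when $\delta$ is small. The plug-in error is at least $c_1n^{2\kappa}\ve/2\ge n^\kappa\ve$ with probability at least $2/5$. This proves Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:two}}
For $1\le i\le n$, let $k_i:=n^{3+i}$, and put $k:=k_n$. Let $f_i\in\cF_{\rm add}$ correspond to $g_i(y):=\max\{0,2\ve-|\log(k_iy)|\}$. The $g_i$ have disjoint supports, so $f_i\ge0$ and $\sum_if_i\le2\ve$. The constant $\ve$ estimates each $f_i$ to within $\ve$.

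Let $p$ be uniform on a random set of $k_i$ symbols, so that $f_i(p)=2\ve$. For every $i$, the law of $X^n$ is within total variation $1/n$ of the law of $n$ distinct random symbols. Under the latter law, some $i$ has $\EE f_i(\hat p)\le2\ve/n$. By Markov's inequality, $f_i(\hat p)=o(\ve)$ with probability $1-o(1)$. Fixing the support of $p$ finishes the proof.

\section{Conclusion and future directions}
With a sample-size ratio $C$, PML competes with the best estimator of each Lipschitz property down to accuracy $n^{-(C-1)/(3C-2)+o(1)}$, and no plug-in estimator has a better exponent.

Three questions remain. We have not determined the $n^{o(1)}$ factor at the threshold. We have not treated ratios that depend on $n$, such as $C=1+1/\log n$. Finally, for non-additive properties in $\cF_R$ we assume $\log k\le n^{\kappa/4}$, and we do not know whether the factor $2$ survives on larger alphabets.

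\appendix
\section{Proof of Lemma~\ref{lem:herm}}
With $H_{2j}$ the physicists' Hermite polynomial, let
\[
T_j(\xi):=\frac{H_{2j}(\xi/2)}{H_{2j}(0)}=\sum_{l=0}^j\frac{(-\xi^2)^l}{(2l)!}\cdot\frac{j!}{(j-l)!}.
\]
The $l$-th factorial moment of $\Poi(u)$ is $u^l$, so $\EE\,T_{\Poi(u)}(\xi)=\cos(\xi\sqrt u)$.

Put $E:=4j+1$. The even function $y(x):=e^{-x^2/2}T_j(2x)$ solves $y''+(E-x^2)y=0$, with $y(0)=1$ and $y'(0)=0$. The quantity $y'^2+(E-x^2)y^2$ has derivative $-2xy^2$, so it is at most $E$. For $x^2\le E/2$, this gives $|y|\le\sqrt2$. For $x^2\le E$, it gives $|y'|\le\sqrt E$, and hence $|y|\le1+E$. For $x^2>E$, the equation prevents $|y|$ from having a positive local maximum, and $y\to0$ at infinity, so $|y|\le1+E$ there too. Thus $|y(x)|\le2+2x^2$ everywhere, which implies the bound on $T_j$.

Differentiating $\int_\RR e^{-s^2}\cos(\xi s)\,ds=\sqrt\pi e^{-\xi^2/4}$ a total of $2j$ times gives
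\[
\int_\RR\Poi(j;s^2)\cos(\xi s)\,ds=\gamma_j\,T_j(\xi)\,e^{-\xi^2/4}.
\]
After rescaling $s$ by $\sqrt a$, the last two claims follow by setting $\xi=0$ and by Fourier inversion, respectively.

\section{Proof of Lemma~\ref{lem:per}}
Assume $\per M>0$. Both the hypothesis and the conclusion are invariant under column scaling, so let all column sums be $1$. Now normalize rows and columns alternately. For a nonnegative matrix with positive permanent, this iteration converges to a doubly stochastic matrix $S$~\cite{SK67}. By the AM--GM inequality, no step decreases the permanent (see also~\cite{LSW00}). Hence $\per M\le\per S$.

Every iterate satisfies the hypothesis, so its $(d+1)$-st singular value is at most $1/N$ times its operator norm. The singular values $\varsigma_i$ of $S$ therefore lie in $[0,1]$ and sum to at most $d+1$.

Write $S=UV^{\top}$ with $U^\top U=V^\top V=\mathrm{diag}(\varsigma_i)$. Let $z$ be a standard complex Gaussian vector, and put $Y:=\sum_i\varsigma_i|z_i|^2=\norm{Uz}_2^2=\norm{Vz}_2^2$. Wick's formula and the AM--GM inequality give, with $s:=N/(N+1)$,
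\[
\per S=\EE\Big[\prod_x(Uz)_x\prod_y\overline{(Vz)_y}\Big]\le\frac{\EE Y^N}{N^N}\le\frac{N!}{N^N}\,s^{-N}\,\EE e^{sY}=\frac{N!}{N^N}\,s^{-N}\prod_i\frac1{1-s\varsigma_i}.
\]
Finally, $s^{-N}\le e$, and convexity gives $-\log(1-s\varsigma)\le\varsigma\log(N+1)$ for $\varsigma\in[0,1]$.

\end{document}
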